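\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ppt}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PE}{\widetilde{\mathbb{E}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Degree Bounds for Deterministic Heterogeneous\\ P2P Streaming under Adversarial Churn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the peers of a streaming network have unequal upload capacities, the benchmark for the rate is their average capacity. We determine how closely a deterministic algorithm of node degree $\Delta$ can approach it if churn never stops. The network is synchronous, starts from a prepared overlay, and has a server of sufficiently large constant capacity. There are between $n$ and $2n$ peers, whose capacities average at least $1$ and lie in a fixed interval $[c_0,U]$ with $c_0<1$ and $U\ge2$. In every round an adversary may remove peers and attach new ones, provided the affected peers form connected blocks of bounded size. Each peer must play the stream without loss after a constant startup time.

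For fixed $\gamma>0$ and $2\le\Delta\le(\log n)^{2-\gamma}$, we show that the best rate falls short of $1$ by
\[
\Theta\Big(\min\Big\{1,\Big(\frac{\log n}{\Delta\log\Delta}\Big)^2\Big\}\Big).
\]
For every fixed rate strictly between $c_0$ and $1$, degree $\Theta(\log n/\log\log n)$ is necessary and sufficient. Below this order the weakest peers limit the rate, even when they are a vanishing minority. The converse allows arbitrary network coding, unlimited control messages and any finite delay. The matching algorithm has order-optimal delay at all times.
\end{abstract}

\section{Introduction}

In peer-to-peer (P2P) live streaming, a small server relies on its audience to forward the stream. Whatever is downloaded must be uploaded, so the rate of a large network is limited by the average upload capacity of its peers. On a static, fully connected overlay this rate is achievable, however unequal the peers are~\cite{mutualcast,klr}. Real overlays are sparse, and their peers keep arriving and leaving. We ask how much of the average capacity remains usable when playback must never be interrupted.

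Bojja Venkatakrishnan and Viswanath~\cite{bv} studied playback continuity together with rate and delay. Their adversary may remove any number of peers in a round, provided the departing peers form small connected blocks in the overlay. For equal capacities they gave a deterministic algorithm of constant degree that restores the flow in constant time and reaches any rate below capacity. For unequal capacities, their algorithm streams at no more than the capacity of the weakest peer. They suggested that higher rates might be bought with delay. They left open the heterogeneous tradeoff between rate, delay and continuity, as well as the effect of coding.

We address these questions in a version of their model in which arrivals, like departures, may be concurrent. At constant degree and constant startup time, neither delay nor coding lifts the asymptotic rate above the capacity of the weakest peer. The degree has to grow with the network, and we find the order at which it must grow.

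\subsection{Our Results}

The model is defined in Section~\ref{sec:model}. There are always between $n$ and $2n$ peers, with capacities in $[c_0,U]$ and average at least $1$, where $0\le c_0<1$ and $U\ge 2$. The server has capacity $S$, and churn blocks have at most $K$ peers. A peer that has been present for more than $s$ rounds \emph{stalls} if it misses a playback deadline. An algorithm is \emph{lossless} if no peer ever stalls.

\begin{thm}\label{thm:ach}
Let $S\ge1460K$, $s\ge15$ and $2\le q\le\Delta\le\sqrt n$. There is a lossless deterministic distributed algorithm with degree $\Delta$, delay $O(\log_q n)$ and rate
\[
R\ \ge\ 1-O\Big(\Big(\frac{\log_q n}{\Delta}\Big)^2+\frac q\Delta\Big).
\]
Its control states and messages have $O(\Delta^2)$ words. The implied constants depend only on $K$ and $U$.
\end{thm}

No quiet period is needed for this guarantee. The algorithm keeps regrouping the peers into cliques that can nearly supply themselves. Regrouping takes about $\log_q n$ rounds, during which the adversary can change a fraction of order $(\log_q n)/\Delta$ of a clique. Holding that much capacity idle would make the loss linear in this fraction. We make it quadratic by letting each peer absorb the imbalance in a prefetched reserve, which later cliques refill.

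The second result shows that a loss of this form is unavoidable.

\begin{thm}\label{thm:conv}
Let $1/n\le f\le1$. Consider a deterministic algorithm with degree $\Delta$, rate $R\le1$, startup time $s$ and any finite delay, under which fewer than $fn$ peers stall in each round. Put
\[
\tau=\Big\lfloor\frac{\log(1/f)}{8\log(3\Delta)}\Big\rfloor,\qquad \varphi(y)=(1+y)\exp(-y).
\]
Then for every $0<p\le1/(\Delta+1)$,
\begin{equation}\label{eq:conv}
(1-3sp)R\ \le\ c_0+(1-c_0)\varphi(p\tau)+O(f^{1/4}/p).
\end{equation}
The implied constant depends only on $S$. This holds for $K=1$, with arbitrary coding and unlimited control messages, and even if at most $f^{1/4}n$ peers at a time have capacity below $1$.
\end{thm}

The proof examines what the algorithm would do if all newcomers suddenly became weak. That scenario violates the assumption on the average, so the algorithm need not respect its degree bound there. We instead extrapolate the legal executions to it by low-degree polynomials. A shortage of bandwidth in the extrapolated execution then forces a stall in a legal one.

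Let $R^*(n,\Delta)$ be the supremum of the rates $R\le1$ of lossless deterministic algorithms with degree $\Delta$ and finite delay. The two theorems combine as follows.

\begin{thm}\label{thm:tight}
Fix $K$, $c_0$, $U$, $S\ge1460K$, $s\ge15$ and $\gamma\in(0,1)$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] For $2\le\Delta\le(\log n)^{2-\gamma}$,
\[
1-R^*(n,\Delta)=\Theta\Big(\min\Big\{1,\Big(\frac{\log n}{\Delta\log\Delta}\Big)^2\Big\}\Big).
\]
A gap of this order is attained with delay $O(\log_\Delta n)$, and every positive rate needs delay $\Omega(\log_\Delta n)$.
\item[(ii)] For fixed $R\in(c_0,1)$, the least degree of a lossless deterministic algorithm of rate $R$ is $\Theta(\log n/\log\log n)$. In particular, $R^*(n,\Delta)\le c_0+o(1)$ if $\Delta=o(\log n/\log\log n)$.
\end{enumerate}
\end{thm}

For example, if free riders are allowed ($c_0=0$), then the lossless rate of deterministic constant-degree overlays tends to zero.

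\subsection{Related Work}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Target rate & Guarantee & Degree & References\\ \hline\hline
Average capacity & Static network & Unbounded & \cite{mutualcast,klr}\\ \hline
Near the average & With high probability & $O(\log n)$ & \cite{liu,zhao}\\ \hline
Below the weakest peer & Fast repair after block departures & $O(1)$ & \cite{bv}\\ \hline
Near the average & Lossless under block churn & $\Theta(\log n/\log\log n)$ & This paper\\ \hline
\end{tabular}
\caption{Streaming with unequal capacities. The models differ between rows.}
\label{tab:comp}
\end{table}

Table~\ref{tab:comp} lists the closest streaming results. Relaying in proportion to upload capacity, which we use inside each clique, comes from~\cite{mutualcast,klr}. Trees of clusters with balanced bandwidth appear in~\cite{guo} and in the centralized Cluster-Tree algorithm of~\cite{liu}, which is near optimal with high probability at logarithmic degree. Random peer selection with logarithmic degree is analyzed in~\cite{zhao}. The distributed algorithm of~\cite{zhang} converges to a near-optimal rate under arbitrary degree bounds. Mathieu~\cite{mathieu} studies the delay of static heterogeneous systems. These works do not guarantee uninterrupted playback under continuing adversarial churn. The converse in~\cite{bv} concerns equal capacities and uncoded flows with redundant links.

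Kuhn, Schmid and Wattenhofer~\cite{ksw} maintain a hypercube of cliques deterministically, against $O(\log n)$ changes per round in the whole network. From them we take the use of cliques with small cores, and of balancing by exchanging peers. Randomized overlays tolerate much more churn against adversaries with limited information~\cite{aprru,gotte}. Those adversaries are not restricted to blocks, so the models are incomparable. Our refill rule is a form of error feedback, as in sigma-delta modulation, and Proposition~\ref{prop:deal} uses the one-dimensional Steinitz ordering.

Bounding polynomial degree round by round is a standard method for parallel lower bounds~\cite{dkr,rvw}. Its application to promise problems in~\cite{cmt} assumes that the algorithm also processes invalid inputs. Our extrapolation step avoids the corresponding assumption.

\section{System Model}\label{sec:model}

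Time is divided into rounds $r=1,2,\dots$. The nodes are a permanent server of upload capacity $S$ and a changing set of peers. Peer $v$ has capacity $c_v\in[c_0,U]$. In every round there are between $n$ and $2n$ peers, and their average capacity is at least $1$. A peer is \emph{mature} in round $r$ if it is present in all of the rounds $r-s,\dots,r$. Each round has two steps.

\textbf{Communication.} The server obtains a chunk $X_r$ of $R$ units of arbitrary data. We set $X_r=0$ for $r\le0$. Each node sends data and control messages to addresses it knows, and the data it sends totals at most its capacity. Messages addressed to present nodes are delivered. The overlay $G_r$ joins two present nodes if either sent a message to the other. An algorithm has \emph{degree} $\Delta$ if every $G_r$ has maximum degree at most $\Delta$ in every execution.

\textbf{Churn.} An adversary, who knows the whole state, chooses a set of departing peers and a set of mature \emph{contacts}. Each of the two sets must induce connected components of at most $K$ peers in $G_r$. The sets may overlap. Each contact admits one newcomer, whose fresh address and capacity are chosen by the adversary. The newcomer receives a copy of the contact's control state, but no data. The contact and its neighbors learn who was admitted by whom, and with what capacity. The departing peers then vanish without warning, and their neighbors are notified.

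For a \emph{delay} $D$, a mature peer stalls in round $r$ if the data it has received through round $r$ does not determine $X_{r-D}$.

Control states, control messages, and the lengths and recipients of data messages do not depend on the content of the stream. The content of a data message may be any function of what its sender holds. Chunks are long, so data can be cut in any rational proportion and maximum distance separable (MDS) codes are available. In such a code, any distinct symbols whose total size equals the size of the message determine the message. The initial control states may be prepared with knowledge of the initial peers.

The block condition on departures is that of~\cite{bv}. That paper allows one arrival per round, whereas we put arrivals under the same condition as departures, so that heavy churn can continue indefinitely. We also differ from~\cite{bv} in counting incoming links toward the degree, allowing longer control messages, and assuming a prepared start and a population that stays within a constant factor. The last two assumptions are usual in overlay maintenance~\cite{aprru,gotte}.

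\section{Overview of the Distribution Structure}\label{sec:overview}

\textbf{Parameters.} Round $q$ down to a power of two and $U$ up to an integer. Let $k=\lfloor\Delta/60\rfloor$, and let $N$ be the power of two with $k\le n/N<2k$. Put
\[
T=\lceil\log_qN\rceil,\quad g=145K+1,\quad m=40qg,\quad h=(2m+1)gU,\quad \theta=BT/k,\quad\beta=2\theta .
\]
The rate is $R=1-\varepsilon$, where $\varepsilon$ is $A(T^2/k^2+q/k)$ rounded up to a multiple of $1/k$. The integers $B$ and $A$ depend only on $K$ and $U$, and are chosen in that order.

Theorem~\ref{thm:ach} is vacuous, for a suitable implied constant, unless $k\ge1$ and $\varepsilon\le1/4$. By taking $A$ large we may therefore assume that $T/k$ and $q/k$ are below any required constant. In particular $\theta\le1/12$ and $h\le k/8$. Also $N\ge q$, since $\Delta\le\sqrt n$. The algorithm rounds every $c_v$ down to a multiple of $1/k$.

\emph{Phase} $t\ge0$ consists of rounds $5t+1,\dots,5t+5$. \emph{Epoch} $e\ge0$ consists of phases $eT,\dots,(e+1)T-1$.

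\textbf{Committees.} There are $N$ committees, indexed by the binary strings of length $\log_2N$. In phase $t$ a set $V(t)$ of peers is \emph{listed}; some of them may already have left. This set is partitioned twice, into \emph{serving rosters} $P_i(t)$ and into \emph{forming rosters} $F_i(t)$, one of each per committee. A serving roster pools its capacity to supply its own members. The forming rosters are being balanced, and become the serving rosters of the next epoch. Each $P_i(t)$ contains $2m+1$ disjoint \emph{teams} of $g$ peers of capacity at least $1/4$: one \emph{core}, $m$ \emph{leaf teams} and $m$ \emph{branch teams}.

\textbf{Backbone.} Fix a rooted tree whose leaves are the $N$ committees, all at depth $T$, and whose internal nodes have between $2$ and $q$ children. Assign the internal nodes, of which there are fewer than $N$, to distinct host committees. A leaf is operated by its committee's leaf teams, and an internal node by its host's branch teams. Two committees are \emph{adjacent} if they operate adjacent tree nodes, or if their indices have the forms $u\alpha$ and $\alpha'u$, where $\alpha$ and $\alpha'$ have $\log_2q$ bits. Each committee is adjacent to $O(q)$ others.

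\textbf{Rates.} Let $t_v$ be the first phase in which $v$ is listed. A peer is \emph{young} in epoch $e$ if it is not an initial peer and $t_v>(e-2)T$. Each listed peer downloads at a planned rate $\rho_v(e)$ plus a correction $z_i(t)$ shared by its serving roster. For $t$ in epoch $e$, these are defined by
\begin{align}
\rho_v(e)&=R+\beta\,\one[v\text{ is young in epoch }e]-\bar z_v(e-2), & w_v(e)&=c_v-\rho_v(e),\label{eq:plan}\\
a_i(t)&=\frac{\sum_{v\in P_i(t)}w_v(e)-h-5}{|P_i(t)|}, & z_i(t)&=\min\Big\{\theta,\frac{\lceil ka_i(t)\rceil}{k}\Big\}.\label{eq:corr}
\end{align}
Here $\bar z_v(e)$ is the average of the corrections applied to $v$ over the $T$ phases of epoch $e$. It counts zero for phases in which $v$ is not listed, and it is zero for $e<0$. We call $w_v(e)$ the \emph{weight} of $v$. Thus $a_i(t)$ is the surplus per member of a roster, and each correction is paid back two epochs later.

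The algorithm maintains the following properties in every phase $t$.

\begin{ppt}\label{ppt:size}
Every roster has between $k/2$ and $5k$ members, and fewer than $g$ of them have left by the end of the phase.
\end{ppt}
\begin{ppt}\label{ppt:spread}
$|a_i(t)-a_j(t)|\le\theta$ for all committees $i,j$.
\end{ppt}
\begin{ppt}\label{ppt:budget}
$|z_i(t)|\le\theta$ for all $i$, and $\sum_i|P_i(t)|\,z_i(t)\ge0$.
\end{ppt}

\section{Algorithm}

Sections~\ref{sec:deal} and~\ref{sec:update} describe how the rosters are maintained. Sections~\ref{sec:prefetch} and~\ref{sec:forward} describe what each peer requests and how it is delivered. All choices are made by fixed deterministic rules.

\subsection{Balancing}\label{sec:deal}

In each phase, groups of $q$ forming rosters are pooled and dealt out again. Equal sizes and weights are not enough. If a new roster drew from all $q$ old ones, the adversary could remove $\Omega(q)$ of its members before they became neighbors. The following rule, proved in Appendix~\ref{app:proofs}, prevents this.

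\begin{prop}\label{prop:deal}
Take $q$ disjoint sets with sizes in $[k/2,5k]$, whose elements have weights in $[-U,U]$. Their union can be split into $q$ parts so that each part has size within $1$ of the average size, has total weight within $13U$ of the average total weight, and meets at most $14$ of the given sets.
\end{prop}

In a \emph{dealing step}, for each string $u$, the rosters of the $q$ committees $u\alpha$ are split in this way. The parts go to the $q$ committees $\alpha u$. The initial rosters $P_i(0)=F_i(0)$ are prepared by applying $T$ dealing steps, with weights $w_v(0)$, to a partition of the initial peers into parts of nearly equal size.

\subsection{Roster Update}\label{sec:update}

At the start of phase $t$, each present listed peer knows its two rosters and their cores. Each core knows the two rosters of its committee and the cores of the adjacent committees. For each kind of roster, it also knows the newcomers admitted during phase $t-1$ by members of the committee's roster of that kind. These newcomers are \emph{pending}.

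In every round, each roster member pings the rest of the roster, and each core member pings both rosters of its committee. Hence the present members of a roster form a clique, and its core is notified of their newcomers. A message between teams is sent by every present member of the first to every member of the second. The five rounds of a phase $t$ in epoch $e$ are used as follows.

\begin{enumerate}
\item Each present listed peer reports to both its cores. The report contains its capacity, $t_v$, its correction sums for the last three epochs, and its pointer (Section~\ref{sec:prefetch}). Each core \emph{updates} its two rosters by deleting the peers that did not report and adding the pending newcomers.
\item The core of $u\alpha$ sends its updated forming roster, with the reports, to the cores of all committees $\alpha'u$. The cores perform a dealing step with weights $w_v(e+1)$, which yields the rosters $F_i(t+1)$. These weights involve only corrections from epoch $e-1$, so they are known. If phase $t+1$ begins an epoch, then $P_i(t+1)=F_i(t+1)$. Otherwise $P_i(t+1)$ is the updated serving roster. The core computes $z_i(t+1)$ and the requests of the members of $P_i(t+1)$, and selects the next teams.
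\item Each core sends the list of its next teams to the adjacent cores. The host of the root also sends it to the server.
\item The core of $i$ sends the current and next rosters of $i$, the next capacities, correction and requests, and all the team lists it holds, to the members of $P_i(t)$, $P_i(t+1)$ and $F_i(t+1)$.
\item Each core passes the newcomers admitted so far in this phase to the next core. The next core pings $P_i(t)$ and $F_i(t)$, and so learns of those admitted at the end of this round.
\end{enumerate}

This restores the knowledge assumed at the start of the phase. A newcomer admitted in phase $t$ is listed from phase $t+2$, and a present peer is never deleted.

\subsection{Prefetching}\label{sec:prefetch}

The delay is $D=5(5T+2)$. \emph{Segment} $t$ consists of the five chunks generated in phase $t-5T-1$. These are the chunks due in phase $t+1$. Split each segment into a \emph{base part} of size $5(R-\beta)$ and a \emph{reserve part} of size $5\beta$.

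\emph{Batch} $\ell$ consists of the reserve parts of the segments indexed by the phases of epoch $\ell+2$. It has size $5\beta T$, and the server encodes it with an MDS code of rate $1/6$. For $t$ in epoch $e$, \emph{frame} $t$ contains segment $t$ and $10\beta$ units of previously unused coded symbols from each of the batches $e-1$, $e$ and $e+1$. A frame has size $5R+30\beta\le10$.

Each listed peer keeps a pointer $\pi_v$, with $\pi_v(t_v)=\beta t_v$. For $v\in P_i(t)$ and $t$ in epoch $e$,
\begin{equation}\label{eq:pointer}
\pi_v(t+1)=\pi_v(t)+\beta-\bar z_v(e-2)+z_i(t).
\end{equation}
From frame $t$, peer $v$ requests the base part of the segment, and also the reserve part if it is young. In addition, if its pointer moves through a length $y$ of the interval $[\ell\beta T,(\ell+1)\beta T)$, it requests the first $5y$ units of the frame's symbols for batch $\ell$. By~\eqref{eq:plan}, the request has total size $5(\rho_v(e)+z_i(t))$.

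\subsection{Forwarding}\label{sec:forward}

Cut each frame into \emph{atoms} of size $5/(kT)$, so that every request is a union of atoms. Cut each atom into $m$ equal \emph{pieces}. The $j$th pieces of all the atoms form the $j$th \emph{slice}.

In the last round of phase $t-T-2$, the server sends slice $j$ of frame $t$ to the next $j$th team of the root. In the last round of each phase, the $j$th team of an internal node passes the slice it holds to the next $j$th team of each child. Thus all leaf teams hold their slices of frame $t$ during phase $t-1$. Frames with $t<T+2$ are zero and are known from the start.

Let $\Gamma_i(t)=\sum_{v\in P_i(t)}c_v-h$. In the last round of phase $t-1$, the leaf teams of $i$ encode each piece separately with an MDS code. They give each $v\in P_i(t)$ its own symbols, amounting to a fraction $c_v/\Gamma_i(t)$ of the size of the piece.

During phase $t$, every member of $P_i(t)$ outside the leaf and branch teams acts as a \emph{relay}. It sends each member of $P_i(t)$ its symbols for the atoms that member requested, spreading the transmission evenly over the five rounds.

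\section{Proof of Theorem~\ref{thm:ach}}

In the next proof, implied constants depend on $K$ and $U$, but not on $A$ or $B$.

\begin{prop}\label{prop:inv}
In every phase, Properties~\ref{ppt:size}--\ref{ppt:budget} hold and the teams can be selected. Moreover,
\begin{equation}\label{eq:feasible}
|P_i(t)|/2\ \le\sum_{v\in P_i(t)}\big(\rho_v(e)+z_i(t)\big)\ \le\ \Gamma_i(t).
\end{equation}
\end{prop}

\begin{proof}
We use induction on $t$. By Property~\ref{ppt:size}, every team of an earlier phase kept a member throughout that phase. The present members of a core have the same information, so the updates were carried out as described. A newcomer is listed before it is mature. Hence all contacts are listed, and no newcomer is missed.

\emph{Departures.} A clique contains at most $K$ departing peers and $K$ contacts per round. An updated roster of phase $t-1$ therefore consists of at most $5K$ newcomers and of peers that were present at the start of that phase, at most $5K$ of whom left during it. Each roster of phase $t$ draws from at most $14$ updated rosters. So at most $140K$ of its members are absent when phase $t$ starts, and at most $145K<g$ when it ends. In particular, an update changes $O(1)$ members of a roster.

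\emph{Sizes and weights.} For $t\ge1$, the set $V(t)$ consists of the peers present at the start of phase $t-1$ and at most $5KN$ others. The set $V(0)$ is the initial population. Allowing for the rounding of capacities, we obtain
\begin{equation}\label{eq:pop}
k\le |V(t)|/N\le4k+5K,\qquad \sum_{v\in V(t)}c_v\ge|V(t)|-O(N).
\end{equation}
By Property~\ref{ppt:budget} in earlier phases, all planned rates in use lie in $[0,2]$. So all weights lie in $[-U,U]$.

Let $y$ be the vector of sizes of the forming rosters, or of their total weights, during one epoch. By Proposition~\ref{prop:deal}, a phase replaces $y$ by $\Pi y+\xi$, where
\[
(\Pi y)(\alpha u)=\frac1q\sum_{\alpha'}y(u\alpha'),\qquad\|\xi\|_\infty=O(1).
\]
The map $\Pi$ fixes constant vectors and does not increase the maximum norm. Since $T$ steps replace every bit of an index, $\Pi^Ty$ is the constant vector with the same mean as $y$. Hence, at the start of each epoch, the roster sizes are within $O(T)$ of a common number in $[k,4k+5K]$. The total weights of the serving rosters are also within $O(T)$ of a common number.

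During the epoch, the same recursion keeps the forming sizes within $O(T)$ of the first number. The sizes and weights of the serving rosters change by $O(1)$ per phase. As $T/k$ is small, all rosters, including the updated ones, have sizes in $[k/2,5k]$. This proves Property~\ref{ppt:size}.

In~\eqref{eq:corr}, the numerators of the $a_i(t)$ have magnitude $O(k)$ and differ by $O(T)$. The denominators are at least $k/2$ and differ by $O(T)$. So $|a_i(t)-a_j(t)|=O(T/k)$, and we choose $B$ to obtain Property~\ref{ppt:spread}.

\emph{Budget.} Let $t$ lie in epoch $e$. Summing~\eqref{eq:corr} gives
\[
\sum_i|P_i(t)|\,a_i(t)=\sum_{v\in V(t)}(c_v-R)-\beta\,\#\{\text{young }v\in V(t)\}+\sum_{v\in V(t)}\bar z_v(e-2)-(h+5)N .
\]
By~\eqref{eq:pop}, the first term is at least $\varepsilon kN-O(N)$. Young peers were first listed within the last $3T$ phases, so there are $O(TN)$ of them. By Property~\ref{ppt:budget} in epoch $e-2$, the sum of $\bar z_v(e-2)$ over \emph{all} peers is nonnegative. Only $O(TN)$ peers have been deleted since that epoch began, and each has $|\bar z_v(e-2)|\le\theta$. Thus the third term is at least $-O(\theta TN)$. Altogether,
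\[
\sum_i|P_i(t)|\,a_i(t)\ \ge\ N\big(\varepsilon k-O(q)-O(BT^2/k)\big)\ \ge\ 0
\]
if $A$ is large enough in terms of $B$.

Some $a_i(t)$ is therefore nonnegative, so by Property~\ref{ppt:spread} all are at least $-\theta$. This gives $|z_i(t)|\le\theta$. If every $a_i(t)\le\theta$, then $z_i(t)\ge a_i(t)$ for all $i$. Otherwise Property~\ref{ppt:spread} makes every $a_i(t)$ positive, and hence every $z_i(t)$. In both cases Property~\ref{ppt:budget} follows.

\emph{Teams.} The lower bound in~\eqref{eq:feasible} follows from $R-2\theta\ge1/2$. The upper bound follows from $z_i(t)\le a_i(t)+1/k$ and $|P_i(t)|\le5k$. In particular, $P_i(t)$ has average capacity at least $1/2$. So at least $|P_i(t)|/(4U)\ge k/(8U)\ge(2m+1)g$ of its members have capacity at least $1/4$.
\end{proof}

\begin{prop}\label{prop:pointer}
Every request is contained in the current frame. If $t_v\le\ell T$ and $v$ stays listed until epoch $\ell+2$, then before that epoch $v$ has requested distinct symbols of batch $\ell$ of total size $5\beta T$.
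\end{prop}

\begin{proof}
By Property~\ref{ppt:budget}, each increment in~\eqref{eq:pointer} lies in $[0,2\beta]$. So at most $10\beta$ units of symbols are requested per phase. Let $t=eT+j\ge t_v$ with $0\le j\le T$, and let $Z$ be the sum of the corrections applied to $v$ in the first $j$ phases of epoch $e$. Summing~\eqref{eq:pointer} and cancelling the repaid corrections gives
\[
\pi_v(t)-\beta t=(T-j)\,\bar z_v(e-2)+T\,\bar z_v(e-1)+Z .
\]
Hence $|\pi_v(t)-\beta t|\le2\theta T=\beta T$. During epoch $e$ the pointer thus stays in $[(e-1)\beta T,(e+2)\beta T]$, which corresponds to the three batches in the frame.

If $t_v\le\ell T$, the pointer starts at or before $\ell\beta T$. At phase $(\ell+2)T$ it is at or beyond $(\ell+1)\beta T$. It has therefore crossed the whole interval of batch $\ell$. Symbols from different frames are distinct.
\end{proof}

\begin{prop}\label{prop:deliver}
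No node exceeds its capacity, and every listed peer that is present throughout a phase receives its request.
\end{prop}

\begin{proof}
The server uploads at most $10g\le S$ in a round. A branch team member uploads at most $(10/m)qg=1/4$. By~\eqref{eq:feasible} we have $\Gamma_i(t)\ge k/4\ge h$, so encoding at a leaf at most doubles a slice. A leaf team member thus uploads at most $20/m\le1/4$. The requests of a roster total at most $5\Gamma_i(t)$, so a relay $v$ uploads at most $5c_v$ in the phase.

Every team keeps a member, so the symbols reach all present relays. Of the members of $P_i(t)$, exactly $2mg$ are in leaf or branch teams, and fewer than $g$ leave. The others have total capacity at least $\Gamma_i(t)$. Their symbols therefore determine every requested piece.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Frame $t$ involves segments of index at most $t+4T-1$. These are generated by phase $t-T-2$, so the server can form the frame in time.

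Let $v$ be mature in a round of phase $t+1$, where $t$ lies in epoch $e$. Since $s\ge15$, the peer was listed and present throughout phase $t$. It received the base part of segment $t$, and the reserve part if it was young. If it was not young and $e\ge2$, it has decoded batch $e-2$ by Propositions~\ref{prop:pointer} and~\ref{prop:deliver}. That batch contains the reserve part. If $e<2$, the segment is zero. So $v$ does not stall.

A peer communicates with its own two rosters. It also communicates with the current and next rosters of at most two committees, in whose current or next teams it serves. Its remaining neighbors are $O(q)\le k$ team members and possibly the server. Its degree is therefore at most $51k+1\le\Delta$. The server has degree $O(q)\le k$.

A control state or message consists of $O(q)$ rosters or team lists, each of $O(k)$ words. Finally, $T=O(\log_qn)$ and $k=\Theta(\Delta)$, which give the stated delay and rate.
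\end{proof}

\section{Rate-Delay-Tolerance Tradeoff}

We now draw the consequences of Theorems~\ref{thm:ach} and~\ref{thm:conv}; the latter is proved in Section~\ref{sec:conv}. We measure tolerance by the parameter $f$, which bounds the number of stalled peers. This differs from the tolerance of~\cite{bv}, which bounds a temporary drop in rate. All constants of the model, including $s$, are fixed in this section.

\begin{prop}\label{prop:tol}
Fix $R\in(c_0,1]$. If a deterministic algorithm of rate $R$ and degree $\Delta\ge2$ has tolerance $f\in[1/n,1]$, then $f\ge\Delta^{-O(\Delta)}$, whatever its delay.
\end{prop}

\begin{proof}
Choose a constant $y>0$ with $(1-c_0)\varphi(y)<R-c_0$. If $\tau\ge y(\Delta+1)$, we may put $p=y/\tau$ in~\eqref{eq:conv}. Since $f^{1/4}\le9^{-\tau}$, both $sp$ and $f^{1/4}/p$ tend to zero as $\tau$ grows. So~\eqref{eq:conv} fails once $\tau$ exceeds a constant. Hence $\tau=O(\Delta)$, that is, $\log(1/f)=O(\Delta\log\Delta)$.
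\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
A lossless algorithm has $f=1/n$. In the range of (i), this gives $\tau=\Theta(\log_\Delta n)=\Omega(\log n/\log\log n)$. For $0\le y\le1$,
\[
1-\varphi(y)=\int_0^yu\exp(-u)\,du\ \ge\ y^2/6 .
\]
With $p=1/\max\{\Delta+1,\tau\}$, inequality~\eqref{eq:conv} yields
\[
1-R\ \ge\ (1-c_0)(p\tau)^2/6-3sp-O(n^{-1/4}/p).
\]
Here $p\tau^2\to\infty$ and $1/p$ is polylogarithmic in $n$. So the first term dominates, and it has the order claimed in (i).

For the other direction, apply Theorem~\ref{thm:ach} with $q=\max\{2,\Delta^{\gamma/4}\}$. Then $\log_qn=O(\log_\Delta n)$ and $q\Delta=O((\log n)^{2-\gamma/2})=O((\log_\Delta n)^2)$. So the term $q/\Delta$ is absorbed by the quadratic term. The gap is also trivially at most $1$. A chunk can influence at most $(\Delta+1)^{D+1}$ nodes by its deadline, so $D\ge\log_{\Delta+1}n-1$ even without churn. This proves (i).

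The upper bound in (ii) follows from (i), with $\Delta$ a large multiple of $\log n/\log\log n$. The lower bound is Proposition~\ref{prop:tol} with $f=1/n$.
\end{proof}

At constant degree, the obstruction also applies to randomized algorithms. By such an algorithm we mean a distribution over deterministic algorithms with a common degree bound, rate and delay. The following is proved in Appendix~\ref{app:proofs}.

\begin{prop}\label{prop:rand}
Fix $\Delta$ and $R\in(c_0,1]$. There is $f_0>0$ such that, for all large $n$ and every randomized algorithm of degree $\Delta$ and rate $R$, an adversary that observes only the overlay graphs can make the expected number of stalled peers at least $f_0n$ in some round.
\end{prop}

\section{Converse}\label{sec:conv}

We prove Theorem~\ref{thm:conv}. Put $\eta=f^{1/4}$. We may assume $\eta\le1/16$ and $sp<1/3$, since otherwise~\eqref{eq:conv} is trivial. Let
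\[
\lambda=1-p,\qquad b=\lfloor\eta n\rfloor,\qquad M=\lceil1/\eta\rceil,\qquad \B=\Big\{x\in\{0,1\}^n:\sum_jx_j\le b\Big\}.
\]
Fix a final round $L>D+M+s+\tau$. Since $fn\ge1$, we have
\begin{equation}\label{eq:room}
\lceil fnM\rceil/\eta\ \le\ 4\eta^2n\ \le\ \eta n/4\ \le\ b/2 .
\end{equation}

\subsection{The Executions}

There are $n$ \emph{slots}, each occupied by one peer at a time. The server is slot $0$. A peer's address consists of its slot and its arrival round.

At the end of each round, each peer's slot draws a priority and a number $\zeta$, independently and uniformly from $[0,1]$. A mature peer with $d$ neighboring peers departs if its priority exceeds all of theirs and $\zeta\le p(d+1)$. It also acts as the contact for the newcomer that takes its slot. The departing peers form an independent set, so this is legal for $K=1$.

Conditionally on the past, each mature peer departs with probability exactly $p$. Consequently, the distribution of the replacement times in a slot depends neither on the algorithm nor on the capacities. Write $\omega$ for all the random draws.

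The capacities are determined by a vector $x\in\B$. A peer in slot $j$ has capacity $c_0$ if $x_j=1$ and its first round is later than $L-\tau$. All other peers have capacity $1+2\eta$. The average is at least $(1-\eta)(1+2\eta)\ge1$. So every pair $(x,\omega)$ gives a legal execution.

\subsection{Extrapolation}

By M\"obius inversion, every real function $F$ on $\B$ agrees there with a unique multilinear polynomial of degree at most $b$. Let $\Lambda(F)$ be the value of that polynomial at $(1,\dots,1)$. The functional $\Lambda$ is linear, with $\Lambda(1)=\Lambda(x_j)=1$. It need not preserve inequalities in general.

For a map $Y$ from $\B$ to any set, write $\deg Y\le d$ if each indicator $\one[Y=y]$ agrees on $\B$ with a polynomial of degree at most $d$. Applying a function to $Y$ does not increase its degree. The degree of a tuple is at most the sum of the degrees of its entries.

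\begin{prop}\label{prop:extra}
If $\deg Y\le b/2$, there is a value $Y^*$, taken by $Y$ at some point of $\B$, such that $\Lambda(\psi(Y))=\psi(Y^*)$ for every real function $\psi$. If $Y$ is a tuple $(Y_j)_j$, then $Y^*=(Y_j^*)_j$.
\end{prop}

\begin{proof}
For each value $y$ taken by $Y$, let $Q_y$ be the polynomial of $\one[Y=y]$. The multilinear reduction of $Q_y^2-Q_y$ has degree at most $b$ and vanishes on $\B$, so it is zero. Thus $Q_y(1,\dots,1)\in\{0,1\}$. These numbers sum to $\Lambda(1)=1$, so exactly one of them equals $1$. Call the corresponding value $Y^*$. The first claim follows by linearity. For the second, take $\psi$ to depend on a single entry.
\end{proof}

Fix $\omega$. Let $Y_j(r)$ consist of $x_j$ (for $j\ge1$) and the history of slot $j$ through the communication step of round $r$. The history records the occupants, their capacities, control states and neighbors, and the amounts of data delivered to and from them. It omits the content of the data. Put $Y_j=Y_j(L)$.

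\begin{prop}\label{prop:degree}
For every $\omega$ and $j$, we have $\deg Y_j\le1/\eta$.
\end{prop}

\begin{proof}
The history in $Y_j(L-\tau)$ does not depend on $x$, so $\deg Y_j(L-\tau)\le1$. Suppose that all $Y_j(r)$ have degree at most $d$.

Let $W_j$ be $Y_j(r)$ extended through the churn step of round $r$. Whether a slot's occupant is replaced, and by whom, is determined by that slot's $Y(r)$. So $W_j$ is determined by $Y_j(r)$ and by the $Y_i(r)$ of the at most $\Delta$ neighbors recorded in it. Hence $\deg W_j\le d'=(\Delta+1)d$.

The pair $(W_i,W_j)$ determines whether slots $i$ and $j$ are adjacent in $G_{r+1}$. The number $\nu_j$ of neighbors of $j$ is therefore a sum of polynomials of degree at most $2d'$. On $\B$ it takes values in $\{0,\dots,\Delta\}$. By interpolation, each indicator $\one[\nu_j=a]$ has degree at most $2\Delta d'$.

Consider a neighbor set $J$ of $j$, together with states $(w_i)_{i\in J\cup\{j\}}$, that occurs at some point of $\B$. These states force all of $J$ to be adjacent to $j$. So the indicator of this outcome is
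\[
\one[\nu_j=|J|]\prod_{i\in J\cup\{j\}}\one[W_i=w_i].
\]
The outcome determines $Y_j(r+1)$. Thus $\deg Y_j(r+1)\le(3\Delta+1)d'\le8\Delta^2d$. After $\tau$ rounds the degree is at most $(3\Delta)^{2\tau}\le1/\eta$.
\end{proof}

By~\eqref{eq:room}, each $Y_j^*$ is defined. For a function $F(x,\omega)$, put
\[
\PE F=\Lambda(\E_\omega F)=\E_\omega\Lambda(F).
\]
We use two rules.
\begin{enumerate}
\item[(a)] The functional $\PE$ is linear, and preserves every identity between expectations that holds for each $x\in\B$.
\item[(b)] We have $\PE\,\psi(Y_j)=\E_\omega\psi(Y_j^*)$. Since $Y_j^*$ occurs in a legal execution, $\PE$ preserves every inequality between functions of a single $Y_j$ that holds in all these executions.
\end{enumerate}

\subsection{Counting the Data}

Consider the peer occupying slot $j$ in round $L$. Let $H_j$ be the total amount of data it has received. Let $C_j$ be $R$ times the number of rounds among the last $M$ in which it was mature. Both are functions of $Y_j$. Call a history \emph{deficient} if $H_j<C_j$. The next statement does not use the hypothesis on stalls.

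\begin{prop}\label{prop:count}
If the expected number of slots $j\ge1$ with deficient $Y_j^*$ is at most $fnM$, then~\eqref{eq:conv} holds.
\end{prop}

\begin{proof}
Since $C_j\le M$ and $H_j\ge0$, rule (b) gives
\begin{equation}\label{eq:gap}
\sum_{j\ge1}\PE(C_j-H_j)\le fnM^2\le4\eta^2n .
\end{equation}

\emph{Demand.} In a round $r>s$, the occupant of a slot is immature only if there was a replacement in one of the previous $s$ rounds. This has probability at most $sp$. A mature occupant stays until round $L$ with probability $\lambda^{L-r}$. Since $\E_\omega C_j$ does not depend on $x$,
\begin{equation}\label{eq:demand}
p\,\PE C_j\ \ge\ R(1-sp)(1-\lambda^M)\ \ge\ R(1-sp)-\eta/p .
\end{equation}
Here we used $\lambda^M\le1/(pM)$.

\emph{Capacity.} Put $\sigma_r=1$ for $r\le L-\tau$. For $r=L-\tau+i$ with $1\le i\le\tau$, let $\sigma_r$ be the probability that a slot has the same occupant in rounds $L-\tau$ and $r$. A peer is immature for at most $s$ rounds, so $\sigma_r\le\lambda^{i-s}$. It follows that
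\begin{equation}\label{eq:sigma}
p\sum_{r\le L}\lambda^{L-r}\sigma_r\ \le\ \lambda^\tau+p\tau\lambda^{\tau-s}\ \le\ \lambda^{-s}\varphi(p\tau).
\end{equation}
The capacity $c_j(r)$ of slot $j\ge1$ in round $r$ satisfies
\[
\E_\omega c_j(r)=1+2\eta-x_j(1-\sigma_r)(1+2\eta-c_0).
\]
Applying $\Lambda$ gives $\PE c_j(r)\le c_0+2\eta+(1-c_0)\sigma_r$.

\emph{Supply.} Let $\mathrm{in}_j(r)$ and $\mathrm{out}_j(r)$ be the amounts of data delivered to and from slot $j$ in round $r$. Their sums over $j\ge0$ are equal in every execution. By (b), $\PE\,\mathrm{in}_0(r)\ge0$, $\PE\,\mathrm{out}_0(r)\le S$, and $\PE\,\mathrm{out}_j(r)\le\PE c_j(r)$ for $j\ge1$. By (a), therefore,
\begin{equation}\label{eq:flow}
\sum_{j\ge1}\PE\,\mathrm{in}_j(r)\ \le\ S+n\big(c_0+2\eta+(1-c_0)\sigma_r\big).
\end{equation}

Let $I_j(r)$ indicate that the occupant in round $r$ stays until round $L$, so that $H_j=\sum_r\mathrm{in}_j(r)I_j(r)$. Given the draws of the rounds before $r$, the value of $\mathrm{in}_j(r)$ is fixed. The conditional mean $\mu_j(r)$ of $I_j(r)$ is determined by $r$ and the occupant's age, and it is at most $\lambda^{L-r-s}$. Using (a) and then (b),
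\[
\PE[\mathrm{in}_j(r)I_j(r)]=\PE[\mathrm{in}_j(r)\mu_j(r)]\le\lambda^{L-r-s}\,\PE\,\mathrm{in}_j(r).
\]
Summing over $j$ and $r$, with~\eqref{eq:sigma} and~\eqref{eq:flow}, gives
\begin{equation}\label{eq:supply}
\frac pn\sum_{j\ge1}\PE H_j\ \le\ \lambda^{-2s}\Big(c_0+(1-c_0)\varphi(p\tau)+2\eta+\frac Sn\Big).
\end{equation}
Combine~\eqref{eq:gap}, \eqref{eq:demand} and~\eqref{eq:supply}, and multiply by $\lambda^{2s}$. Since $\lambda^{2s}(1-sp)\ge1-3sp$ and $1/n\le\eta$, we obtain~\eqref{eq:conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix an execution. Suppose the final occupant of slot $j$ does not stall in the last $M$ rounds. Then its $H_j$ units of received data determine $C_j$ units of arbitrary stream content. By counting, $H_j\ge C_j$, whatever code is used. Hence every execution has fewer than $fnM$ deficient slots.

Suppose that, for some $\omega$, at least $\lceil fnM\rceil$ of the $Y_j^*$ were deficient. Take exactly that many. By Proposition~\ref{prop:degree} and~\eqref{eq:room}, the tuple of their histories has degree at most $b/2$. By Proposition~\ref{prop:extra}, a single $x\in\B$ realizes all these histories, which is a contradiction. So the hypothesis of Proposition~\ref{prop:count} holds.
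\end{proof}

\section{Conclusion}

Under continuing block churn and with constant startup time, deterministic lossless streaming at a fixed rate between the minimum and the average capacity takes degree $\Theta(\log n/\log\log n)$. Beyond that threshold, and up to degree $(\log n)^{2-\gamma}$, the gap to the average falls as $((\log_\Delta n)/\Delta)^2$. Allowing more than $O(\log_\Delta n)$ delay changes this gap by at most a constant factor.

Several cases remain open. For randomized algorithms we have only shown that the degree must be unbounded. Theorem~\ref{thm:conv} does not rule out high rates at constant degree when the startup time is a large multiple of $\log n$. Our bounds also need not match for larger degrees, and the algorithm has not been extended to populations that vary by more than a constant factor.

\begin{thebibliography}{99}\small

\bibitem{mutualcast} J.~Li, P.~A. Chou and C.~Zhang, ``Mutualcast: An efficient mechanism for content distribution in a peer-to-peer (P2P) network,'' Microsoft Research technical report, 2004.

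\bibitem{klr} R.~Kumar, Y.~Liu and K.~Ross, ``Stochastic fluid theory for P2P streaming systems,'' in \emph{IEEE INFOCOM}, 2007.

\bibitem{bv} S.~Bojja Venkatakrishnan and P.~Viswanath, ``Deterministic near-optimal P2P streaming,'' arXiv:1407.1931, 2014.

\bibitem{liu} S.~Liu, M.~Chen, S.~Sengupta, M.~Chiang, J.~Li and P.~A. Chou, ``P2P streaming capacity under node degree bound,'' in \emph{IEEE ICDCS}, 2010.

\bibitem{zhao} C.~Zhao, X.~Lin and C.~Wu, ``The streaming capacity of sparsely-connected P2P systems with distributed control,'' in \emph{IEEE INFOCOM}, 2011.

\bibitem{guo} Y.~Guo, C.~Liang and Y.~Liu, ``Hierarchically clustered P2P video streaming: Design, implementation, and evaluation,'' \emph{Computer Networks}, 2012.

\bibitem{zhang} S.~Zhang, Z.~Shao, M.~Chen and L.~Jiang, ``Optimal distributed P2P streaming under node degree bounds,'' arXiv:1008.5248, 2010.

\bibitem{mathieu} F.~Mathieu, ``Heterogeneity in distributed live streaming: Blessing or curse?'' arXiv:0909.1792, 2009.

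\bibitem{ksw} F.~Kuhn, S.~Schmid and R.~Wattenhofer, ``Towards worst-case churn resistant peer-to-peer systems,'' \emph{Distributed Computing}, vol.~22, 2010.

\bibitem{aprru} J.~Augustine, G.~Pandurangan, P.~Robinson, S.~Roche and E.~Upfal, ``Enabling robust and efficient distributed computation in dynamic peer-to-peer networks,'' in \emph{IEEE FOCS}, 2015.

\bibitem{gotte} T.~G\"otte, V.~Ravindran Vijayalakshmi and C.~Scheideler, ``Always be two steps ahead of your enemy,'' arXiv:1810.07077, 2018.

\bibitem{dkr} M.~Dietzfelbinger, M.~Kuty{\l}owski and R.~Reischuk, ``Exact lower time bounds for computing Boolean functions on CREW PRAMs,'' \emph{Journal of Computer and System Sciences}, vol.~48, 1994.

\bibitem{rvw} T.~Roughgarden, S.~Vassilvitskii and J.~R. Wang, ``Shuffles and circuits (on lower bounds for modern parallel computation),'' \emph{Journal of the ACM}, vol.~65, 2018.

\bibitem{cmt} M.~Charikar, W.~Ma and L.-Y. Tan, ``New lower bounds for massively parallel computation from query complexity,'' arXiv:2001.01146, 2020.

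\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:deal}]
Let $\mu_j$ be the mean weight in the $j$th set, and $\mu$ the mean weight in the union. Order the $j$th set so that all prefix sums of $w_v-\mu_j$ lie in $[-2U,2U]$. To do this, whenever the current sum is nonzero, choose a next term of the opposite sign. Such a term exists because the total is zero.

Concatenate the ordered sets with $\mu_j\ge\mu$ into one queue, and the other sets into a second queue. Merge the queues while tracking the sum of $\mu_{j(v)}-\mu$ over the elements taken so far, where $j(v)$ is the set containing $v$. Take from the first queue if this sum is negative, from the second if it is positive, and from either nonempty queue if it is zero. The required queue is nonempty, again because the total is zero. The tracked sum stays in $[-2U,2U]$.

A prefix of the merged list consists of whole sets and of prefixes of at most two further sets. So the sum of $w_v-\mu$ over it has absolute value at most $6U$. Cut the list into $q$ consecutive parts whose sizes differ by at most one. On each part, the sum of $w_v-\mu$ has absolute value at most $12U$. As $|\mu|\le U$, its total weight is within $13U$ of the average.

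Each part has at most $5k$ elements and consists of one interval from each queue. It therefore contains at most $10$ whole sets and meets at most $4$ others.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rand}]
Choose a small constant $p$, and then a small constant $f$, so that~\eqref{eq:conv} fails. This is possible because $R>c_0$. Use the executions of Section~\ref{sec:conv} with these parameters and with $n\ge1/f$. For each outcome of the algorithm's coins, Proposition~\ref{prop:count} shows that the expected number of deficient $Y_j^*$ exceeds $fnM$.

Fix the coins and $\omega$, and suppose that $Y_j^*$ is deficient. The indicator that slot $j$ is deficient agrees on $\B$ with a polynomial of degree at most $1/\eta$. This polynomial is nonzero, since its value at $(1,\dots,1)$ is $1$.

Draw the bits of $x$ independently with mean $\eta/2$. Select a monomial of maximum degree in the polynomial. However the other variables are fixed, some assignment to the variables of this monomial makes the polynomial nonzero. So it is nonzero with probability at least $(\eta/2)^{1/\eta}$. The event $x\notin\B$ has probability $o(1)$, and in that event the adversary uses $x=0$.

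The expected number of deficient slots is thus at least $fnM\big((\eta/2)^{1/\eta}-o(1)\big)$. Each deficient slot has a stall in one of the last $M$ rounds. The claim follows with $f_0=f(\eta/2)^{1/\eta}/2$.
\end{proof}

\end{document}
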